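# Estimating the Number of Mixture Components via Variational Approximation: General Kernels and No Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yang (2024) identified the leading term of the mean-field evidence lower bound (ELBO) of an over-specified finite mixture. Their theorem treats a fixed number $K$ of components from an exponential family on a compact set, and its upper bound contains a likelihood ratio that must be controlled separately. We prove a two-sided bound that holds for all over-specified $K\le n$ at once, for general smooth kernels and possibly unbounded parameter sets. In the singular regime, the remainder is $O(K)$ plus a single random variable with an exponential tail. In that regime we also find the exact constant cost of a redundant component, uniformly over $K=o(n)$. For every Dirichlet parameter, maximizing the ELBO over all positive integers is consistent, even when the mixing measure is not identifiable. The results cover Student $t$ mixtures, and Gaussian mixtures with unknown covariances under any proper normal-inverse-Wishart prior.

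*Keywords:* Finite mixture models; Model selection; Evidence lower bound; Mean-field approximation; Singular models.

## 1 Introduction

Choosing the number of components of a finite mixture is a model selection problem in which the larger candidates are singular. Once a model has more components than the truth, its parameters are not identifiable and the usual derivation of BIC fails. Mean-field variational Bayes offers a convenient alternative, because fitting a model already produces its optimal ELBO, $\widehat{\mathcal L}_K$.

Wang and Yang (2024) gave a justification of this criterion. Suppose the true density $p^*$ has $K^*$ components, each with an $m$-dimensional parameter, and the weights have a symmetric Dirichlet prior with parameter $\phi_0$. Their Theorem 2 states that, for $K\ge K^*$ and with high probability,
$$-C\le \widehat{\mathcal L}_K-\log p^*(X^n)+\lambda_K\log n\le \Delta_n+C, \tag{1}$$
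where $\Delta_n$ is the log-likelihood ratio at the variational mean and
$$\lambda_K=\frac{(m+1)K^*-1}{2}+\kappa(K-K^*),\qquad \kappa=\min\Big\{\phi_0,\frac{m+1}{2}\Big\}.$$
Their main advance concerns the *singular regime* $\phi_0<(m+1)/2$, which is also the regime they recommend.

Three things limit (1). First, the kernel must be an exponential family on a compact set, and the over-specified model must satisfy a Wasserstein inverse inequality. Second, $K$ is fixed. Selection therefore needs a known bound $K_{\max}$, and their Appendix B.1 suggests that a growing $K$ requires $K\log K=o(\log n)$. Third, $\Delta_n$ is bounded by the maximal log-likelihood ratio, which can diverge even on compact sets and is infinite for unrestricted location-scale Gaussian mixtures. This paper addresses all three.

### 1.1 Related literature

Watanabe and Watanabe (2006, 2007) proved the lower bound in (1) for conjugate priors, together with an upper bound that does not match it in the singular regime. Rousseau and Mengersen (2011) studied the emptying of redundant components by the exact posterior. Kariya and Watanabe (2020) computed the constant term of the ELBO in a two-component Gaussian testing problem.

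The closest recent work is Pham, Le and Ho (2026). They analyze the ELBO to constant order, show that redundant counts are bounded in the singular regime, and derive weak limits in all regimes. They treat fixed $K$ and natural exponential families on a compact set, under second-order identifiability and an envelope for the density ratios with more than two moments. For general kernels, the required comparison of ELBO values is an assumption in their work (Assumption 3.3).

Chérief-Abdellatif and Alquier (2018) proved density estimation bounds after selection by a penalized ELBO. Gassiat and van Handel (2013) obtained consistent order estimation without an upper bound for penalized likelihood in location mixtures.

### 1.2 Our contributions

Theorem 1 extends the coefficient $\lambda_K$ to general smooth kernels and to all $K\le n$, with $\log(n/K)$ in place of $\log n$. In the singular regime it replaces $\Delta_n$ by one variable with an exponential tail. No identifiability is assumed for any over-specified model. Theorem 2 gives the exact cost of a redundant component for all $K=o(n)$. Theorem 3 rules out very large models, and Corollary 4 concludes that $K_{\max}$ can be dropped.

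Section 2 sets up the problem, Section 3 states the results, and Section 4 compares them with published simulations. A discussion, examples and all proofs are in the supplement.

## 2 Background and Method

### 2.1 Notation

Densities of observations are taken with respect to a fixed $\sigma$-finite measure, which is omitted from integrals. We write $\|\cdot\|_1$ for the $L^1$ norm, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\Psi$ for the digamma function. The positive constants $c,C$ may change between lines and never depend on $n$ or $K$. We put
$$\beta=\frac{m+1}{2}-\phi_0,$$
so the singular regime is $\beta>0$. We often use the Gibbs formula $\log\int e^F d\pi=\sup_q\{\int F\,dq-D_{\rm KL}(q\|\pi)\}$.

### 2.2 Component selection via variational approximation

Let $\Omega\subset\mathbb R^m$ be a Borel set. Let $g_\eta=g(\cdot\,;\eta)$ be strictly positive densities, infinitely differentiable in $\eta$ on an open set $\Omega_0\supset\Omega$. The model with $K$ components is $p_\theta=\sum_{k\le K}w_kg_{\eta_k}$, with $\eta_k\in\Omega$. The observations $X_1,\dots,X_n$ are i.i.d. from $p^*=\sum_{k\le K^*}w_k^*g_{\eta_k^*}$, where all $w_k^*>0$.

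Under the prior $\Pi_K$, the weights are Dirichlet$(\phi_0,\dots,\phi_0)$ and the $\eta_k$ are independent draws from a density $\pi$ on $\Omega$. With $S^n$ the latent labels, the optimal mean-field ELBO is
$$\widehat{\mathcal L}_K=\sup_{q=q_\theta\otimes q_{S^n}}\ \mathbb E_q\log\frac{p(X^n,S^n\mid\theta)\,\Pi_K(\theta)}{q_\theta(\theta)\,q_{S^n}(S^n)}.$$
We study the unrestricted selector $\widehat K=\arg\max_{K\ge1}\widehat{\mathcal L}_K$. A tie, or the absence of a maximizer, counts as an error.

For a distribution $q$ with $D_{\rm KL}(q\|\pi)<\infty$, define the geometric mean
$$\tilde g_q(x)=\exp\int\log g(x;\eta)\,q(d\eta).$$
The Gibbs formula gives $\tilde g_q\le e^{D_{\rm KL}(q\|\pi)}\bar g$, where $\bar g=\int g_\eta\,\pi(\eta)\,d\eta$.

## 3 Theoretical Results

### 3.1 Assumptions

Cover $\Omega$ by finitely or countably many parallelepipeds $B\subset\Omega_0$, called *cells*. Parametrize each cell affinely by $z\in[0,1]^m$, and write $g_{B,z}$ for the corresponding density.

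**Assumption S** (Smooth kernel).

1. For each multi-index $\alpha$, including $\alpha=0$, we have $\sup_B\int\sup_z|\partial_z^\alpha\sqrt{g_{B,z}}|^2<\infty$.
2. For some $a>0$ and all $B,z,z'$, we have $h(g_{B,z},g_{B,z'})\ge a\|z-z'\|$.
3. For $\eta$ near the true atoms, $\|\nabla_\eta^2\log g(x;\eta)\|\le L(x)$, where $L\ge1$ has all moments under $p^*$.

**Assumption P** (Prior). The density $\pi$ is bounded away from zero on a neighborhood in $\mathbb R^m$ of each true atom. For some $s_0\in(0,1)$, the numbers $\omega_B={\rm vol}(B)\sup_B\pi$ satisfy $\sum_B\omega_B^{s_0}<\infty$.

**Assumption T** (True model).

1. The density $p^*$ is not an $L^1$ limit of mixtures with fewer than $K^*$ components.
2. For some $\rho\in(0,1]$, every mixture with $K^*$ components can be labelled so that
$$|w_k-w_k^*|+h(g_{\eta_k},g_{\eta_k^*})\le C\|p_\theta-p^*\|_1^\rho\quad\text{for all }k.$$

If $\Omega$ is compact, finitely many cells suffice, the summability in P holds for every bounded prior, and T1 only says that $K^*$ is minimal. Condition T2 concerns the correctly specified model alone, and it is not needed for consistent selection. Appendix B verifies the assumptions in examples, including the setting of (1).

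### 3.2 Large sample properties of ELBO

Let $\bar L_n=n^{-1}\sum_iL(X_i)$. It converges almost surely, and it can be taken constant for canonical exponential families. Define
$$R_{n,K}=\widehat{\mathcal L}_K-\log p^*(X^n)+\lambda_K\log(n/K).$$

**Theorem 1** (Two-sided bound, uniform in $K$). *Suppose S, P and T1 hold. Fix $s\in(0,1)$ and $\varepsilon>0$. There are a constant $C$ and random variables $\xi_n$ with $\mathbb Ee^{s\xi_n}\le1$ such that, almost surely,*
$$-CK\bar L_n\le R_{n,K}\le CK+\xi_n+\varepsilon K\log(n/K)\qquad\text{for all }K^*\le K\le n.$$
*If in addition $\phi_0<(m+1)/2$ and T2 holds, the same is true with $\varepsilon=0$.*

Thus, in the singular regime, a single event of probability at least $1-e^{-st}$ gives $R_{n,K}\le CK+t$ for all these $K$. The next result identifies the constant.

**Theorem 2** (Exact cost of a redundant component). *Suppose S, P, T1 and T2 hold and $\phi_0<(m+1)/2$. Suppose also that $\int g(x;\eta)^j\pi(\eta)\,d\eta<\infty$ for all $x$ and all $j\ge1$. Define*
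$$c_\star=\sup_{N\ge0,\ q}\Big\{\log\frac{\Gamma(N+\phi_0)}{\Gamma(\phi_0)}+N\log\frac{e\int\tilde g_q}{N}-D_{\rm KL}(q\|\pi)\Big\}, \tag{2}$$
*where the middle term is zero at $N=0$. Then $0\le c_\star<\infty$, and for every sequence $K^*<K_n=o(n)$,*
$$\widehat{\mathcal L}_K=\widehat{\mathcal L}_{K^*}+\log\frac{\Gamma(K\phi_0)}{\Gamma(K^*\phi_0)}-(K-K^*)\big\{\phi_0\log n-c_\star+e_{n,K}\big\},$$
*where $\max_{K^*<K\le K_n}|e_{n,K}|\to0$ in probability.*

The moment condition is automatic for compact $\Omega$. The constant $c_\star$ depends on the kernel and the priors, but not on $p^*$.

**Theorem 3** (Very large models). *Put $c_0=\phi_0(1-e^{-1/(2\phi_0)})$. Without Assumptions S, P or T, for all $n,K_0\ge1$,*
$$\mathbb E\sup_{K\ge K_0}\frac{\exp\widehat{\mathcal L}_K}{p^*(X^n)}\le\exp\Big\{1+3\sqrt n-\frac{c_0nK_0}{n+K_0\phi_0}\Big\}.$$

**Corollary 4** (Consistency without an upper bound). *Under S, P and T1, for every $\phi_0>0$,*
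$$\mathbb P(\widehat K\ne K^*)\le n^{-\kappa+o(1)}.$$

The strict inequality in the last sentence of Theorem 1 cannot be relaxed to include the threshold.

**Proposition 5** (The critical value). *Consider univariate location-scale Gaussian mixtures with $p^*=\mathcal N(0,1)$ and $\phi_0=3/2$. If $\pi$ is bounded away from zero on a neighborhood of $\{\mathcal N(0,u):1\le u\le2\}$, then $R_{n,2}\to\infty$ in probability.*

This example can have compact $\Omega$. The bounded remainder in Corollary 3 of Wang and Yang therefore needs a further hypothesis at the threshold.

### 3.3 Parameter estimation via variational approximation

**Corollary 6** (Rates without logarithms). *Suppose S, P, T1 and T2 hold, $\phi_0<(m+1)/2$, and $K>K^*$ is fixed. For any ELBO maximizer, order the mean weights as $\bar w_1\ge\dots\ge\bar w_K$, and draw $(\eta_k)$ from the variational posterior. Then $\sum_{k>K^*}\bar w_k=O_P(n^{-1})$. After relabelling the first $K^*$ components,*
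$$|\bar w_k-w_k^*|+h(g_{\eta_k},g_{\eta_k^*})=O_P(n^{-\rho/2}),\qquad k\le K^*.$$

Corollary 5 and Theorem 7 of Wang and Yang have logarithmic factors and assume $\Delta_n=O(\log\log n)$. Corollary 6 has neither. Its first assertion extends the bounded counts of Pham, Le and Ho to general kernels and to weakly identifiable, non-compact models.

## 4 A Numerical Check

Take the kernel $\mathcal N(\eta,I_m)$ and the prior $\mathcal N(0,I_m)$. Then $\int\tilde g_q=\exp\{-\frac12{\rm tr\,Cov}(q)\}$, and (2) becomes
$$c_\star=\max_{N\ge0}\Big\{\log\frac{\Gamma(N+\phi_0)}{\Gamma(\phi_0)}+N-N\log N-\frac m2\log(1+N)\Big\}.$$
For $m=5$, the maximizer is $N\approx0.0126$ when $\phi_0=1/2$ and $N\approx0.058$ when $\phi_0=1$. With $K=5$ and $n=1000$, the corresponding weights $(N+\phi_0)/(n+K\phi_0)$ are $5.11\times10^{-4}$ and $1.05\times10^{-3}$. These match the two smallest simulated weights in Table 1 of Wang and Yang. At $n=10^4$ the agreement is within one percent.

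# Supplementary Material

## A Discussion

The results concern the global optimum of the ELBO. They do not say that coordinate ascent finds it.

For $\phi_0\ge(m+1)/2$, Theorem 1 gives the sharp leading term uniformly over $K=o(n)$, but not a remainder of order $K$. In that regime, (1) has the smaller remainder when $K$ is fixed, its assumptions hold, and the likelihood ratio is known to be bounded.

Poisson and multinomial kernels are covered on compact subsets of their natural parameter spaces. The uniformity in S fails for priors that reach their degenerate boundary.

## B Applications to concrete examples

**Example 1** (The setting of Wang and Yang). Take a minimal canonical exponential family with sufficient statistic $T$ and log-partition function $A$. Let $\Omega$ be a compact subset of the interior of the natural parameter space, with the true atoms interior to $\Omega$. Use finitely many small cubes as cells.

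Derivatives of $\sqrt{g_\eta}$ are polynomials in $T$ times $\sqrt{g_\eta}$. Their squares are dominated on a cell by a constant times the sum of the densities at the corners of a slightly larger cube. This gives S1. Condition S2 follows from strong convexity of $A$ and the identity
$$\int\sqrt{g_\eta g_{\eta'}}=\exp\Big\{A\Big(\frac{\eta+\eta'}2\Big)-\frac{A(\eta)+A(\eta')}2\Big\}.$$
Condition S3 holds with constant $L$. Their assumption on the prior implies P. Their inequality $d_{\rm TV}\ge cW_r^r$, used only for $K=K^*$, gives T1 and T2 with $\rho=1/r$.

**Example 2** (Kernels outside exponential families). Consider Student $t$ kernels with unknown location, scale and degrees of freedom, logistic location-scale kernels, or negative binomial kernels with unknown mean and dispersion. Let $\Omega$ be compact.

On compact sets, all derivatives of $\log g$ are bounded by a constant times a power of $\log(2+|x|)$ in the first case, and of $1+|x|$ in the others. These bounds are integrable against $\sup_\eta g_\eta$, which gives S1 and S3. Each family is identifiable and has nonsingular Fisher information. Hence $z\mapsto\sqrt{g_{B,z}}$ is an injective immersion of a compact cube into $L^2$, which gives S2.

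Corollary 4 thus applies whenever $K^*$ is minimal and the prior is bounded above, and bounded away from zero near the true atoms. If the true $K^*$-component parameter is unique up to labels and has nonsingular Fisher information, compactness and a first-order expansion give T2 with $\rho=1$.

**Example 3** (Unrestricted Gaussian mixtures). Let $\eta=(\mu,\Sigma)$ range over all Gaussian laws on $\mathbb R^d$, with distinct true atoms. Take a normal-inverse-Wishart prior with $\nu>d-1$ degrees of freedom.

Affine maps of the data act affinely and transitively on $\eta$. They preserve the Fisher metric and its volume, which is proportional to $dV=|\Sigma|^{-(d+2)/2}d\mu\,d\Sigma$. Fix a small cube centered at $(0,I)$, containing the Fisher ball of some radius $2\delta$ about that point. Take a maximal $2\delta$-separated set, and move the cube to each of its points by the group action. The resulting cells cover $\Omega$ and contain disjoint balls of equal volume. Conditions S1 and S2 hold on one cell, hence on all cells by invariance. Condition S3 holds with $L(x)=C(1+\|x\|^2)$.

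With respect to $V$, the prior density is proportional to $|\Sigma|^{-\nu/2}e^{-Q/2}$, where
$$Q={\rm tr}(S_0\Sigma^{-1})+k_0(\mu-\mu_0)^T\Sigma^{-1}(\mu-\mu_0).$$
On a cell, $|\Sigma|$ and $1+Q$ vary by uniformly bounded factors. Therefore
$$\sum_B\omega_B^{s_0}\le C\int|\Sigma|^{-s_0\nu/2}e^{-cQ}\,dV.$$
This is a normal-inverse-Wishart integral, finite once $s_0\nu>d-1$. So P holds. The moment condition of Theorem 2 holds because $g\le|\Sigma|^{-1/2}$.

Finally, suppose a sequence of $K^*$-component mixtures tends to $p^*$ in $L^1$. A component whose parameter leaves every compact set becomes asymptotically singular to $p^*$, so its weight tends to zero. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), so the parameters converge to the true ones up to labels. Distinct Gaussian densities and their first parameter derivatives are linearly independent (Ho and Nguyen, 2016). A first-order expansion now gives T2 with $\rho=1$, and T1 follows.

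## C Technical highlights

The upper bound rests on two observations. First, a geometric mean can be bounded using two draws from the variational factor. The function $\sqrt{g_\eta g_{\eta'}}$ has mass $1-h^2(g_\eta,g_{\eta'})/2$, and this loss of mass forces the factor to concentrate. This replaces the Laplace approximation. Second, a component of effective size $N$ is majorized, to accuracy $1/N$, within one of about $N^\varepsilon$ linear spaces of bounded dimension. Likelihood ratios over linear spaces can be controlled by concavity alone.

For $N\ge0$, define
$$v(N)=e^{\Psi(N+\phi_0)},\qquad I(N)=N\Psi(N+\phi_0)-\log\frac{\Gamma(N+\phi_0)}{\Gamma(\phi_0)}.$$
The function $I$ increases from $I(0)=0$. We use the bounds (Alzer, 1997)
$$\frac1{2x}<\log x-\Psi(x)<\frac1x,\qquad x>0. \tag{3}$$
With Stirling's formula they give, uniformly in $N$,
$$v(N)=N+O(1),\qquad v(N)\ge Ne^{-1/N},\qquad I(N)=N-(\phi_0-\tfrac12)\log(1+N)+O(1). \tag{4}$$

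A *state* is a pair $y=(N,q)$ with $N\ge0$ and $D_{\rm KL}(q\|\pi)<\infty$. Put $f_y=v(N)\tilde g_q$ and $J(y)=I(N)+D_{\rm KL}(q\|\pi)$. For a *configuration* $\mathbf y=(y_1,\dots,y_K)$, let
$$t_i=\frac{\sum_kf_{y_k}(X_i)}{np^*(X_i)},\qquad \mathcal M(\mathbf y)=\sum_i\log t_i+n-\sum_kJ(y_k),\qquad M_K=\sup_{\mathbf y}\mathcal M(\mathbf y).$$
Call $\mathbf y$ *ordered* if $N_1\ge\dots\ge N_K$ and $\sum_kN_k\le n$.

**Lemma 7** (Reformulation). *The supremum $M_K$ is unchanged if restricted to ordered configurations, and*
$$\widehat{\mathcal L}_K=\log p^*(X^n)+\log\frac{\Gamma(K\phi_0)\,n^ne^{-n}}{\Gamma(n+K\phi_0)}+M_K.$$

By Jensen's inequality, it suffices to prove Theorem 1 for $\max(s_0,1/2)<s<1$. Fix such an $s$, and put
$$\sigma=s^{1/4},\qquad\tau=1-\sigma,\qquad\varphi(t)=\sigma^{-1}\log(\sigma t+\tau).$$
The function $\varphi(t)-\log t$ decreases strictly from $+\infty$ to $0$ on $(0,1]$ and increases strictly on $[1,\infty)$. Define $\mathcal M^+\ge\mathcal M$ by replacing $\log t_i$ with $\varphi(t_i)$.

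**Lemma 8** (Likelihood ratios over a linear space). *There are constants $c,C$, depending only on $s$, with the following property. If $V$ is a linear space of integrable functions containing $p^*$, with $\dim V\le D$, then*
$$\Xi(V)=\sup_{f\in V,\,f\ge0}\Big\{\sum_i\varphi\Big(\frac f{p^*}(X_i)\Big)-n\Big(\int f-1\Big)+cn\min(1,\|f-p^*\|_1^2)\Big\}$$
*satisfies $\mathbb Ee^{s\Xi(V)}\le C^D$ for every $n$.*

We write $\mathsf E$ for expectation over variational draws, with the data fixed. For independent $\eta_k\sim q_k$, let
$$f=\frac1n\sum_kN_kg_{\eta_k},\qquad\mathcal D(\mathbf y)=\mathsf E\|f-p^*\|_1^2.$$
By T1, there is $\delta>0$ such that all nonnegative combinations of fewer than $K^*$ kernels are at $L^1$ distance at least $2\delta$ from $p^*$. If $K<K^*$ or $N_{K^*}<\delta n/K$, then $f$ is within $\delta$ of such a combination. Hence every ordered configuration satisfies
$$\mathcal D(\mathbf y)\ge\delta^2,\qquad\text{or else}\qquad K\ge K^*\ \text{ and }\ N_{K^*}\ge\delta n/K. \tag{5}$$

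**Lemma 9** (Uniform upper bound). *Suppose S, P and T1 hold. In each of the following cases there are constants $c,C$ and a variable $\xi_n$ with $\mathbb Ee^{s\xi_n}\le1$ such that the inequality holds almost surely, simultaneously for all ordered configurations with $K\le n$.*

*(a) For any given $\varepsilon>0$,*
$$\mathcal M^+(\mathbf y)\le\xi_n+CK-(\beta-\varepsilon)\sum_k\log(1+N_k)-cn\mathcal D(\mathbf y).$$

*(b) If $\beta>0$ and T2 holds, then for $K\ge K^*$,*
$$\mathcal M^+(\mathbf y)\le\xi_n+CK-K^*\beta\log n-c\sum_{k>K^*}\log(1+J(y_k))-cn\mathcal D(\mathbf y).$$

Several devices in the proofs are borrowed. Shrinking a convex set toward a maximizer is the argument of Blum and Kalai (1999) for universal portfolios. Trading a high Taylor order for a small covering exponent is familiar from Yomdin (1987). Summing over a weighted list of models follows Barron, Birgé and Massart (1999). The lower bound adapts the constructions of Watanabe and Watanabe (2007). The partition count in Theorem 3 is that of Orlitsky, Santhanam and Zhang (2004), and Proposition 5 adapts Hartigan (1985).

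## D Proofs of Main Results

### D.1 Proof of Lemma 7

Let $p_{ik}=q_{S^n}(S_i=k)$ and $n_k=\sum_ip_{ik}$. For given marginals, the entropy of $q_{S^n}$ is largest for the product law. Optimizing $q_\theta$ by the Gibbs formula gives the value
$$-\sum_{i,k}p_{ik}\log p_{ik}+\log\frac{\Gamma(K\phi_0)}{\Gamma(n+K\phi_0)}+\sum_k\Big\{\log\frac{\Gamma(n_k+\phi_0)}{\Gamma(\phi_0)}+\log\int\prod_ig(X_i;\eta)^{p_{ik}}\pi(\eta)\,d\eta\Big\}.$$
Since $\log\Gamma$ is convex,
$$\log\frac{\Gamma(n_k+\phi_0)}{\Gamma(\phi_0)}=\max_{N\ge0}\{n_k\log v(N)-I(N)\}, \tag{6}$$
with the maximum at $N=n_k$. The logarithm of the integral equals $\sup_q\{\sum_ip_{ik}\log\tilde g_q(X_i)-D_{\rm KL}(q\|\pi)\}$.

Insert both expressions and maximize over $(p_{ik})$ first. Apart from the first Gamma ratio, the result is $\sum_i\log\sum_kf_{y_k}(X_i)-\sum_kJ(y_k)$, which gives the identity. Because (6) is attained at $N=n_k$, configurations with $\sum_kN_k=n$ suffice. ∎

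### D.2 Proof of Lemma 8

After discarding a null set, $\|\cdot\|_1$ is a norm on $V$. The probability densities in $V$ then form a compact convex set $\mathcal C$ of dimension at most $D$. Let $|\cdot|$ be Lebesgue measure on its affine hull, or counting measure if it is a point. Write $\Lambda(f)=\prod_i(f/p^*)(X_i)$ and $h(f)=h(f,p^*)$, and define
$$\mathcal C_j=\{f\in\mathcal C:nh^2(f)\le jD\},\qquad\mathcal C'=\tfrac12(p^*+\mathcal C_1)\subset\mathcal C_1.$$
Convexity of $h^2$ gives $\mathcal C_j\subset p^*+j(\mathcal C_1-p^*)$. Thus $|\mathcal C_j|\le j^D|\mathcal C_1|$ and $|\mathcal C_1|>0$. Put
$$U=\frac1{|\mathcal C_1|}\int_{\mathcal C}\Lambda(f)^\sigma e^{\tau nh^2(f)/2}\,df,\qquad U'=\frac1{|\mathcal C'|}\int_{\mathcal C'}\Lambda(f)^{\sigma\tau}\,df.$$

Since $\sigma\ge1/2$, Hölder's inequality gives $\int f^\sigma(p^*)^\tau\le(\int\sqrt{fp^*})^{2\tau}\le e^{-\tau h^2(f)}$. Consequently
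$$\mathbb EU\le\sum_{j\ge1}j^De^{-\tau(j-1)D/2}\le\Big(\sum_{j\ge1}je^{-\tau(j-1)/2}\Big)^D=C^D.$$
For $f\in\mathcal C'$ we have $f\ge p^*/2$, so $\int(f-p^*)^2/f\le6h^2(f)$ and $\mathbb E\Lambda(f)^{-1}\le e^{6D}$. By Jensen's inequality,
$$\mathbb E(U')^{-\sigma/\tau}\le\sup_{f\in\mathcal C'}\mathbb E\Lambda(f)^{-\sigma^2}\le e^{6D}.$$
Hölder's inequality now gives $\mathbb E(U/U')^\sigma\le(\mathbb EU)^\sigma(\mathbb E(U')^{-\sigma/\tau})^\tau\le C^D$.

Fix $f\in\mathcal C$. For $f'\in\mathcal C'$, put $f''=\sigma f+\tau f'$. Concavity of the logarithm gives $\Lambda(f'')\ge\Lambda(f)^\sigma\Lambda(f')^\tau$. The triangle inequality and $\|p-q\|_1\le2h(p,q)$ give $n\|f-p^*\|_1^2\le32(nh^2(f'')+D)$. The set $\sigma f+\tau\mathcal C'$ has volume at least $(\tau/2)^D|\mathcal C_1|$. Restricting the integral in $U$ to this set yields
$$\Lambda(f)^{\sigma^2}e^{\tau n\|f-p^*\|_1^2/64}\le C^D\,U/U'.$$
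The right side does not depend on $f$. Therefore
$$\mathbb E\sup_{f\in\mathcal C}\Lambda(f)^{\sigma^3}e^{cn\|f-p^*\|_1^2}\le C^D. \tag{7}$$

Finally, for nonnegative $f\in V$, put $u=\sigma\int f+\tau$ and $f_0=(\sigma f+\tau p^*)/u\in\mathcal C$. Then
$$\sum_i\varphi\Big(\frac f{p^*}(X_i)\Big)-n\Big(\int f-1\Big)=\sigma^{-1}\{\log\Lambda(f_0)-n(u-1-\log u)\}.$$
We have $u-1-\log u\ge c\min(1,(u-1)^2)$ and $\sigma\|f-p^*\|_1\le|u-1|+\|f_0-p^*\|_1$. As $s/\sigma=\sigma^3$, the lemma follows from (7) after decreasing $c$. ∎

### D.3 Proof of Lemma 9

Fix $\varepsilon>0$ and an integer $r\ge(2m+2)/(s\varepsilon)$. For part (b), also require $r>4/\rho$.

**Step 1: Linear majorants.** For a cell $B$, let $F_B(z,z')=\sqrt{g_{B,z}g_{B,z'}}$. Let $H_B$ be the pointwise supremum, over $[0,1]^{2m}$, of the absolute values of its derivatives of order $r$. By S1, the Leibniz rule and the Cauchy–Schwarz inequality, all derivatives are integrable and $\int H_B\le C$ uniformly in $B$.

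Attach to $B$ the following weighted subsets of $[0,1]^{2m}$, called *pieces*.

- For each integer $\ell\ge1$, take the $\ell^{2m}$ grid cubes of side $1/\ell$, each with weight $\ell^{-2m-2}$.
- For each $j\le K^*$, take the set of $(z,z')$ for which both $g_{B,z}$ and $g_{B,z'}$ are within Hellinger distance $n^{-1/r}$ of $g_{\eta_j^*}$. If it is nonempty, give it weight one and call it *special*.

The total weight is at most $K^*+2$. By S2, special pieces have diameter at most $Cn^{-1/r}$.

For a piece $P$, let $V_P$ be spanned by $H_B$ and the derivatives of $F_B$ of order less than $r$ at one point of $P$. Its dimension is bounded by a constant. Add $C\,{\rm diam}(P)^rH_B$ to the Taylor polynomial at that point. This shows that for each $(z,z')\in P$ there is $F^+\in V_P$ with
$$F^+\ge F_B(z,z'),\qquad\|F^+-F_B(z,z')\|_1\le C\,{\rm diam}(P)^r. \tag{8}$$

**Step 2: The variable $\xi_n$.** For a tuple of cells $\mathbf B=(B_1,\dots,B_K)$, define $\xi_{\mathbf B}$ by
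$$e^{s\xi_{\mathbf B}}=C_1^{-K}\sum_{P_1,\dots,P_K}\Big(\prod_k{\rm weight}(P_k)\Big)\exp\Big\{s\,\Xi\Big(\mathbb Rp^*+\sum_kV_{P_k}\Big)\Big\},$$
where $P_k$ runs over the pieces of $B_k$. The spaces have dimension at most $CK$. For $C_1$ large, Lemma 8 gives $\mathbb Ee^{s\xi_{\mathbf B}}\le1$.

Let $\bar\omega$ be the probability distribution on cells proportional to $\omega$. Put $\gamma=s_0/s<1$ and
$$\xi_n=\gamma\log\sum_{K\ge1}C_2^{-K}\sum_{\mathbf B}\Big(\prod_k\bar\omega_{B_k}\Big)e^{\xi_{\mathbf B}/\gamma}.$$
The map $x\mapsto x^{s_0}$ is subadditive. For $C_2$ large, Assumption P therefore gives
$$\mathbb Ee^{s\xi_n}\le\sum_{K\ge1}\Big(C_2^{-s_0}\sum_B\bar\omega_B^{s_0}\Big)^K\le1.$$
For arbitrary laws $\alpha_k$ and independent $B_k\sim\alpha_k$, the Gibbs formula gives
$$\mathsf E\xi_{\mathbf B}\le\xi_n+CK+\gamma\sum_kD_{\rm KL}(\alpha_k\|\bar\omega). \tag{9}$$

**Step 3: Two draws from each factor.** Enumerate the cells and assign each point of $\Omega$ to the first cell containing it. Fix an ordered configuration. Independently over $k$, draw $\eta_k\sim q_k$, and let $B_k$ be its cell, with law $\alpha_k$. Given $B_k$, draw a conditionally independent copy $\eta_k'$. Both draws have marginal law $q_k$. Put
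$$h_k=h(g_{\eta_k},g_{\eta_k'}),\qquad\bar f=\frac1n\sum_kv(N_k)\sqrt{g_{\eta_k}g_{\eta_k'}}.$$
The function $(x_k)\mapsto\varphi(\sum_ke^{x_k})$ is convex and increasing, and $\log\tilde g_{q_k}=\mathsf E\log\sqrt{g_{\eta_k}g_{\eta_k'}}$. Hence
$$\varphi(t_i)\le\mathsf E\,\varphi\big((\bar f/p^*)(X_i)\big). \tag{10}$$

Let $\mathcal S$ be the set of indices $k$ whose pair of draws lies in a special piece, and use that piece for them. For the other indices, use a grid cube with $\ell=\lceil(1+N_k)^{1/r}\rceil$. In both cases ${\rm diam}(P_k)^r\le C/(1+N_k)$. By (4) and (8), the space $V=\mathbb Rp^*+\sum_kV_{P_k}$ contains a function $f^+\ge\bar f$ with $\|f^+-\bar f\|_1\le CK/n$. The definition of $\xi_{\mathbf B}$ and the choice of $r$ give
$$\Xi(V)\le\xi_{\mathbf B}+CK+\varepsilon\sum_{k\notin\mathcal S}\log(1+N_k).$$

Recall that $f=n^{-1}\sum_kN_kg_{\eta_k}$. The function $\sqrt{g_{\eta_k}g_{\eta_k'}}$ has mass $1-h_k^2/2$ and is within $L^1$ distance $h_k$ of $g_{\eta_k}$. Using $\sum_kN_k\le n$, we obtain
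$$n\int f^+\le\sum_kN_k(1-h_k^2/2)+CK,\qquad\|f^+-f\|_1\le\frac{CK}n+\Big(\frac1n\sum_kN_kh_k^2\Big)^{1/2}.$$
Since $\|f-p^*\|_1\le2$ and $K\le n$, the second bound implies
$$\mathcal E:=n\|f-p^*\|_1^2+\sum_kN_kh_k^2\le C\Big\{n\min(1,\|f^+-p^*\|_1^2)+\sum_kN_kh_k^2+K\Big\}.$$
Apply the definition of $\Xi(V)$ to $f^+$. For some $c_1>0$ and every realization of the draws,
$$\sum_i\varphi\Big(\frac{\bar f}{p^*}(X_i)\Big)+n\le\xi_{\mathbf B}+CK+\sum_kN_k\Big(1-\frac{h_k^2}4\Big)+\varepsilon\sum_{k\notin\mathcal S}\log(1+N_k)-c_1\mathcal E. \tag{11}$$

**Step 4: The cost of concentrating a factor.** Let $q_{k,B}$ be the conditional density of the coordinate $z$ of $\eta_k$, given $B_k=B$. Since $\pi\le\omega_B/{\rm vol}(B)$ on $B$,
$$D_{\rm KL}(q_k\|\pi)\ge D_{\rm KL}(\alpha_k\|\bar\omega)+\sum_B\alpha_k(B)\int q_{k,B}\log q_{k,B}\,dz-C.$$
For every $z'$, the Gibbs formula on the unit cube gives
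$$\int q_{k,B}\Big(\log q_{k,B}+\frac{a^2N_k}4\|z-z'\|^2\Big)dz\ge-\log\int_{[0,1]^m}e^{-a^2N_k\|z-z'\|^2/4}dz\ge\frac m2\log(1+N_k)-C.$$
Average over $z'\sim q_{k,B}$ and $B\sim\alpha_k$, and use S2. This yields
$$D_{\rm KL}(q_k\|\pi)+\frac{N_k}4\mathsf Eh_k^2\ge D_{\rm KL}(\alpha_k\|\bar\omega)+\frac m2\log(1+N_k)-C. \tag{12}$$

Choose any $\varepsilon_k\in[0,1-\gamma]$. Take expectations in (11), apply (9) and (10), and subtract $\sum_kJ(y_k)$. Then use (4), and use (12) multiplied by $1-\varepsilon_k$. Since $1-\varepsilon_k\ge\gamma$, the terms $D_{\rm KL}(\alpha_k\|\bar\omega)$ have nonpositive coefficients and can be dropped. We obtain
$$\begin{aligned}\mathcal M^+(\mathbf y)\le{}&\xi_n+CK-\sum_k\Big\{\Big(\beta-\frac{m\varepsilon_k}2\Big)\log(1+N_k)+\varepsilon_kD_{\rm KL}(q_k\|\pi)\Big\}\\&+\mathsf E\Big\{\varepsilon\sum_{k\notin\mathcal S}\log(1+N_k)-c_1\mathcal E\Big\}.\end{aligned} \tag{13}$$
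As $\mathsf E\mathcal E\ge n\mathcal D(\mathbf y)$, the choice $\varepsilon_k=0$ proves (a).

**Step 5: The singular regime.** Choose $\varepsilon\le1-\gamma$ so small that $\varepsilon(1+2K^*+m/2)\le\beta/2$. Take $\varepsilon_k=0$ for $k\le K^*$ and $\varepsilon_k=\varepsilon$ otherwise. Put $\mathcal T=\sum_{k>K^*}\log(1+N_k)$. We claim that
$$\varepsilon\sum_{k\le K^*,\,k\notin\mathcal S}\log(1+N_k)\le2\varepsilon K^*\mathcal T+\frac{c_1}3\mathcal E+C. \tag{14}$$
The left side is at most $\varepsilon K^*\log(1+n)$. The claim is thus immediate if $\mathcal T\ge\frac12\log(1+n)$, if $\mathcal E\ge\sqrt n$, or if $n$ is below a fixed constant.

In the remaining case, $\sum_{k>K^*}N_k\le e^{\mathcal T}\le\sqrt{1+n}$ and $\|f-p^*\|_1\le n^{-1/4}$. The normalized mixture of the first $K^*$ terms of $f$ is then within $Cn^{-1/4}$ of $p^*$. By T2, each $k\le K^*$ has $N_k\ge cn$, and $g_{\eta_k}$ is within Hellinger distance $Cn^{-\rho/4}$ of a true component. Also $h_k^2\le\mathcal E/N_k\le Cn^{-1/2}$. Since $r>4/\rho$, all these indices belong to $\mathcal S$ for large $n$. The left side of (14) is then zero, which proves the claim.

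Either alternative in (5) gives
$$\beta\sum_{k\le K^*}\log(1+N_k)+\frac{c_1}3n\mathcal D(\mathbf y)\ge K^*\beta\log n-CK.$$
Substituting this and (14) into (13) yields
$$\mathcal M^+(\mathbf y)\le\xi_n+CK-K^*\beta\log n-\sum_{k>K^*}\Big\{\frac\beta2\log(1+N_k)+\varepsilon D_{\rm KL}(q_k\|\pi)\Big\}-\frac{c_1}3n\mathcal D(\mathbf y).$$
By (4), each term in braces is at least $c\log(1+J(y_k))-C$. This proves (b). ∎

### D.4 Proof of Theorem 1

Let $K'=K^*$ if $\beta>0$, and $K'=K$ otherwise. Then $\lambda_K=K\phi_0+K'\beta-1/2$. For $K\le n$, Stirling's formula gives
$$\log\frac{\Gamma(K\phi_0)n^ne^{-n}}{\Gamma(n+K\phi_0)}=\frac12\log n-K\phi_0\log(n/K)+O(K).$$
By Lemma 7 and $\log K\le K$,
$$R_{n,K}=M_K+K'\beta\log(n/K')+O(K). \tag{15}$$

**Step 1: Lower bound.** Distribute $K'$ labels as evenly as possible among the true atoms. Split $nw_j^*$ equally among the labels of atom $j$, so that each $N_k$ is of order $n/K'$. Let $q_k$ be uniform on a cube of side $c\sqrt{K'/n}$ centered at that atom, with $c$ small. Give any remaining labels the state $(0,\pi)$, which has $J=0$.

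In a Taylor expansion of $\log g$, the linear term averages to zero under $q_k$. Hence S3 and (4) give $\log t_i\ge-CK'L(X_i)/n$. For the $K'$ occupied labels, P and (4) give $J(y_k)\le N_k+\beta\log(n/K')+C$. Thus
$$M_K\ge-K'\beta\log(n/K')-CK'\bar L_n. \tag{16}$$
Together with (15), this is the lower bound.

**Step 2: Upper bound.** If $\beta\le0$, use Lemma 9(a) and the inequality $\sum_k\log(1+N_k)\le K\log(1+n/K)$. This gives
$$M_K\le\xi_n+CK+(\varepsilon-\beta)K\log(n/K).$$
If $\beta>0$, we may assume $\varepsilon<\beta$. Lemma 9(a) and either alternative in (5) give
$$M_K\le\xi_n+CK-(\beta-\varepsilon)K^*\log(n/K).$$
If T2 also holds, Lemma 9(b) gives $M_K\le\xi_n+CK-K^*\beta\log n$. In each case (15) finishes the proof. ∎

### D.5 Proof of Theorem 2

Uniformly for $K^*<K\le K_n$,
$$\log\frac{\Gamma(n+K\phi_0)}{\Gamma(n+K^*\phi_0)}=(K-K^*)\{\phi_0\log n+o(1)\}.$$
By Lemma 7, it suffices to show that $(M_K-M_{K^*})/(K-K^*)\to c_\star$ in probability, uniformly in this range.

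**Step 1: One redundant component.** Apply the identity $u=\sup_{N'\ge0}N'\log(eu/N')$ to $u=\int f_y$, and use (6). This shows that
$$c_\star=\sup_y\Big\{\int f_y-J(y)\Big\}\ge0.$$
For the two draws of Section D.3, Jensen's inequality gives $\int\tilde g_q\le1-\frac12\mathsf Eh^2(g_\eta,g_{\eta'})$. By (4) and (12), $\int f_y-J(y)\le C-\beta\log(1+N)$. Hence $c_\star<\infty$.

Let $\mathcal Y_A=\{y:J(y)\le A\}$, with the weak topology on $q$. Relative entropy is lower semicontinuous and has compact sublevel sets, so $\mathcal Y_A$ is compact and metrizable. On this set $f_y\le C_A\bar g$. The variables $W_i=(\bar g/p^*)(X_i)$ are i.i.d. with mean one. In particular, $\max_iW_i=o_P(n)$.

For fixed $x$, the map $q\mapsto\int\min\{\log g(x;\eta),b\}\,dq$ is upper semicontinuous. On $\mathcal Y_A$, the Gibbs formula gives, for every $j$,
$$\int(\log g(x;\eta)-b)_+\,dq\le\frac1j\Big\{A+\log\int e^{j(\log g(x;\eta)-b)_+}\pi(\eta)\,d\eta\Big\}.$$
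By the moment condition, the right side tends to $A/j$ as $b\to\infty$. The truncation error therefore vanishes uniformly, and $y\mapsto f_y(x)$ is upper semicontinuous on $\mathcal Y_A$.

We apply Wald's one-sided uniform law (Ferguson, 1996, Theorem 16(b)). For an upper semicontinuous family on a compact metric space with an integrable upper envelope, it bounds the upper limit of the supremum of sample means by the supremum of expectations. Thus, almost surely,
$$\limsup_n\ \sup_{y\in\mathcal Y_A}\Big\{\frac1n\sum_i\frac{f_y}{p^*}(X_i)-J(y)\Big\}\le c_\star. \tag{17}$$

**Step 2: Near maximizers for fixed $K$.** Fix $K\ge K^*$, and let $\mathbf y$ be ordered with $\mathcal M(\mathbf y)\ge M_K-1/n$. Comparing Lemma 9(b) with (16) gives
$$\sum_i\{\varphi(t_i)-\log t_i\}+\sum_{k>K^*}\log(1+J(y_k))+n\mathcal D(\mathbf y)=O_P(1). \tag{18}$$
All terms are nonnegative. From the shape of $\varphi-\log$, for every $\epsilon>0$,
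$$\max_it_i^{-1}=O_P(1),\qquad\#\{i:|t_i-1|>\epsilon\}=O_P(1). \tag{19}$$

**Step 3: Uniform lower bound.** Take such a configuration for $K^*$, and add $j=K-K^*$ copies of a fixed state $y$. Put $Y_i=(f_y/p^*)(X_i)$. Since $j^{-1}\log(1+jx)$ decreases in $j$,
$$\frac{M_K-M_{K^*}}j\ge\frac1{K_n}\sum_i\log\Big(1+\frac{K_nY_i}{nt_i}\Big)-J(y)-\frac1n.$$
The right side does not depend on $K$. Keep only the indices with $t_i\le1+\epsilon$, and replace $Y_i$ by $\min(Y_i,b)$. By (19) and $K_n/n\to0$, the first term is at least $\mathbb E\min(Y_1,b)/(1+\epsilon)-o_P(1)$. Letting $b\to\infty$ and $\epsilon\to0$, and optimizing $y$, gives the uniform lower bound $c_\star-o_P(1)$.

**Step 4: Upper bound for fixed $K$.** Take a near maximizer for $K>K^*$. By (18), its last $K-K^*$ states lie in $\mathcal Y_A$ with probability as close to one as desired, once $A$ is large. Work on this event, and let $z_i$ be their contribution to $t_i$.

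We have $z_i\le C_AKW_i/n$, so $\max_iz_i=o_P(1)$ and $\sum_iz_i=O_P(1)$. By (19),
$$\sum_i\log\frac{t_i}{t_i-z_i}=(1+o_P(1))\sum_i\frac{z_i}{t_i}=\sum_iz_i+o_P(1).$$
Deleting these states and applying (17) gives $M_K\le M_{K^*}+(K-K^*)c_\star+o_P(1)$.

**Step 5: Upper bound for large $K$.** For $t,z\ge0$,
$$\log(t+z)\le\varphi(t)+z+C\min(z,z^2). \tag{20}$$
Indeed, $\log(t+z)-\varphi(t)$ is maximized at $t=(1-z/\tau)_+$. For $z\le\tau$ the maximum is $-(\tau/\sigma)\log(1-\sigma z/\tau)=z+O(z^2)$. For $z>\tau$ it is $\log z-\varphi(0)\le Cz$.

Choose $A$ with $c\log(1+A)\ge C$ for the constants of Lemma 9(b). From any ordered configuration with $K^*<K\le K_n$, delete the states with $k>K^*$ and $J(y_k)\le A$. The remaining configuration $\mathbf y'$ is ordered. By Lemma 9(b) and (16),
$$\mathcal M^+(\mathbf y')\le\xi_n+CK^*-K^*\beta\log n\le M_{K^*}+O_P(1).$$
The deleted states contribute $z_i\le C_AKW_i/n$ to $t_i$. By dominated convergence,
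$$\frac1K\sum_i\min(z_i,z_i^2)\le\frac Cn\sum_iW_i\min(1,K_nW_i/n)=o_P(1).$$
Combining these bounds with (17), (20) and $c_\star\ge0$ gives
$$M_K\le M_{K^*}+O_P(1)+K\{c_\star+o_P(1)\},$$
where both error terms are independent of $K\le K_n$.

After division by $K-K^*$, this gives the upper bound to any prescribed accuracy and probability for all $K$ above a large constant. Step 4 covers the finitely many smaller values. ∎

### D.6 Proof of Theorem 3

As in Section D.1, it suffices to consider $q_\theta=q_w\otimes q_{\boldsymbol\eta}$, where $q_w$ is Dirichlet with parameters $a_k=n_k+\phi_0$. Their sum is $a_+=n+K\phi_0$. Put $\tilde w_k=e^{\Psi(a_k)-\Psi(a_+)}$.

The function $x(1-e^{-1/(2x)})$ is increasing, so (3) gives $e^{\Psi(a_k)}\le a_k-c_0$. It also gives $e^{\Psi(a_+)}\ge a_+e^{-1/a_+}$. For $K\ge K_0$ it follows that
$$\Big(\sum_k\tilde w_k\Big)^n\le b_n:=\exp\Big\{1-\frac{c_0nK_0}{n+K_0\phi_0}\Big\}.$$

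Optimize the labels and drop the nonnegative divergence of $q_w$ from its prior. Jensen's inequality and the Gibbs formula bound the exponential of the ELBO by
$$\int\prod_i\sum_k\tilde w_kg(X_i;\eta_k)\,\prod_k\pi(\eta_k)\,d\eta_k=\sum_{\mathcal P}u(\mathcal P)\,p_{\mathcal P}(X^n).$$
Here $\mathcal P$ runs over the set partitions of $\{1,\dots,n\}$. The coefficient $u(\mathcal P)$ is the sum of $\prod_i\tilde w_{s_i}$ over the labellings that induce $\mathcal P$, and
$$p_{\mathcal P}(x^n)=\prod_{S\in\mathcal P}\int\prod_{i\in S}g(x_i;\eta)\,\pi(\eta)\,d\eta$$
is a probability density.

The coefficients depend only on the block sizes, and their sum is at most $b_n$. Hence $u(\mathcal P)\le b_n/d(\mathcal P)$, where $d(\mathcal P)$ counts the partitions with the same block sizes. This bound involves neither $K$ nor the variational law, so
$$\sup_{K\ge K_0}e^{\widehat{\mathcal L}_K}\le b_n\sum_{\mathcal P}\frac{p_{\mathcal P}(X^n)}{d(\mathcal P)}.$$
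Divide by $p^*(X^n)$ and take expectations. The right side becomes $b_n$ times the number of integer partitions of $n$. By the classical partition bound, this number is at most $e^{3\sqrt n}$. ∎

### D.7 Proof of Corollary 4

Since $L$ has all moments, $\bar L_n\le\mathbb EL+1$ outside an event of probability $O(n^{-j})$ for every $j$. Off that event, Theorem 1 gives $\widehat{\mathcal L}_{K^*}\ge\log p^*(X^n)-\lambda_{K^*}\log n-C$. We bound the probability that another model reaches this value.

For $K\ge n^{2/3}$, Theorem 3 and Markov's inequality bound it by $Ce^{-cn^{2/3}}$.

For $K<K^*$, Lemma 7, Lemma 9(a) and (5) give $\widehat{\mathcal L}_K\le\log p^*(X^n)+\xi_n+C\log n-cn$. The probability is therefore exponentially small.

For $K^*<K<n^{2/3}$, note that $K\le(K^*+1)(K-K^*)$ and that $C\le\varepsilon\log(n/K)$ for large $n$. Take $\varepsilon$ so small that $\kappa'=\kappa-2\varepsilon(K^*+1)>0$. Theorem 1 gives
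$$\widehat{\mathcal L}_K-\widehat{\mathcal L}_{K^*}\le\xi_n-\kappa'(K-K^*)\log\frac nK\le\xi_n-\kappa'\log\frac n{K^*+1}.$$
The last step holds because $(K-K^*)\log(n/K)$ increases for $K\le n/e$. The error probability for this whole range is at most $Cn^{-s\kappa'}$. Letting $s\uparrow1$ and $\varepsilon\downarrow0$ proves the claim. ∎

### D.8 Proof of Proposition 5

Here $\beta=0$, so (15) gives $R_{n,2}=M_2+O(1)$. For $u\in(1,2)$, let $g_u$ be the $\mathcal N(0,u)$ density and put $S_u=g_u/p^*-1$. Then
$$\mathbb ES_u=0,\qquad\mathbb E|S_u|\le2,\qquad\chi_u^2:=\mathbb ES_u^2=\{u(2-u)\}^{-1/2}-1.$$

Take $N_2=\sqrt n/\chi_u$ and $N_1=n-N_2$. In natural coordinates, let $q_1,q_2$ be uniform on squares of side $N_k^{-1/2}$ centered at $p^*$ and $g_u$. For large $n$,
$$f_{y_1}\ge(N_1-C)p^*,\qquad f_{y_2}\ge(N_2-C)g_u,\qquad J(y_k)\le N_k+C,$$
with $C$ independent of $u$. Put $w=(N_2-C)/(n-2C)$. A second-order expansion, valid because $\max_i|S_u(X_i)|=o_P(\sqrt n)$, gives
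$$M_2\ge\sum_i\log(1+wS_u(X_i))-C'=\frac1{\sqrt n}\sum_i\frac{S_u(X_i)}{\chi_u}-\frac12-C'+o_P(1),$$
where $C'$ is also independent of $u$.

As $u\uparrow2$, the unit vectors $S_u/\chi_u$ of $L^2(p^*)$ tend to zero in $L^1(p^*)$, hence weakly in $L^2(p^*)$. We can therefore choose any finite number of them with Gram matrix arbitrarily close to the identity. By the central limit theorem, $M_2+C'+1/2$ is asymptotically bounded below by the maximum of arbitrarily many nearly independent standard normal variables. Thus $M_2\to\infty$ in probability. ∎

### D.9 Proof of Corollary 6

By Section D.1, an ELBO maximizer gives an ordered configuration attaining $M_K$, with $\bar w_k=(N_k+\phi_0)/(n+K\phi_0)$. The derivation of (18) did not use the extra moment condition of Theorem 2. It gives $N_k=O_P(1)$ for $k>K^*$ and $\mathcal D(\mathbf y)=O_P(n^{-1})$. The first bound proves the statement about redundant weights.

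By Markov's inequality, the second bound gives $\|f-p^*\|_1=O_P(n^{-1/2})$ for a variational draw. Deleting the redundant terms and normalizing changes $f$ by $O_P(n^{-1})$ in $L^1$. Assumption T2 now gives the stated rate. ∎
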